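\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Sz}{Sz}

\title{The Size of Energy-Conserving\\ Deep Convolutional Feature Extraction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each node of a convolutional feature extractor costs one convolution. We ask how many nodes a scattering network needs if its feature vector is to retain a fraction $1-\eps$ of the energy of every input of bandwidth $L$, when both the filters and the topology may be chosen freely. Weyl-Heisenberg networks need order $L$ nodes, and wavelet networks need order $\log L$ nodes in their first layer alone. We show that $\mathcal O(\log\log L)$ nodes in total suffice, arranged in a network whose width does not depend on $L$. No bounded number of nodes suffices, for any choice of filters and any $\eps<1$. At depth $\mathcal O(\log(1/\eps))$, independent of $L$, we achieve $\mathcal O(\log L)$ nodes. Conversely, at each fixed depth, networks with analytic filters need order $\log L$ nodes once $\eps$ is small, so that growing depth saves exponentially. For single-layer networks we find the exact order and a sharp transition: the minimal size is $\Theta(\log L)$ if the fraction to be retained is below $\pi/4$, and $\Theta(L)$ if it is above.
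\end{abstract}

\section{INTRODUCTION}

The cost of running a deep convolutional neural network (CNN) is governed by its number of nodes. When resources are scarce, one would like to know the smallest network that still performs a given task. Scattering networks \cite{Mallat,WB} allow this question to be posed precisely. They cascade convolutions and the modulus non-linearity, and they output a low-pass filtered copy of each feature map. A standard requirement is that the outputs retain a fraction $1-\eps$ of the input energy.

The \emph{depth} needed for this has been studied in detail. Feature map energy decays exponentially for uniform covering frames \cite{CzajaLi} and, on Sobolev inputs, for broad families of wavelets and Weyl-Heisenberg (WH) filters \cite{Waldspurger,Energy}. For wavelets and general square-integrable inputs the decay can be arbitrarily slow \cite{FG}. Getter \cite{Getter} recently proved energy conservation, with a polynomial rate on Sobolev inputs, for all Parseval filter banks whose output filter has non-zero mean. A different performance measure, separation capacity, is studied in \cite{HB}.

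The \emph{number of nodes} was taken up by Wiatowski, Grohs, and B\"olcskei \cite{Topology}. Using a heuristic for the bandwidth of the modulus, they counted the operationally significant nodes of WH and wavelet networks on inputs of bandwidth $L$. They then minimized this count over a one-parameter family of WH filters and arrived at a constant-width network with order $L$ nodes per layer. This leaves open how small a network can be when all filters are admitted. We know of no earlier lower bound in that generality.

\textit{Contributions.} Let $\Xi(L,\eps)$ be the least number of nodes of a network that retains a fraction $1-\eps$ of the energy of every $L$-band-limited input, and let $\Xi_N(L,\eps)$ be the least number at depth at most $N$. Our main result (Theorems \ref{thm:loglog} and \ref{thm:lower}) is that, for each fixed $\eps\in(0,1)$ and large $L$,
\[
c\log^*L\ \le\ \Xi(L,\eps)\ \le\ C_\eps\log\log L,
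\]
where $\log^*$ is the iterated logarithm. We also quantify the role of depth. We show that $\Xi_N(L,\eps)=\mathcal O(\log L)$ as soon as $N\ge C\log(2/\eps)$ (Theorem \ref{thm:log}). For analytic filters, the class used in \cite{Energy,Topology} and in both of these constructions, each fixed depth requires order $\log L$ nodes when $\eps$ is small (Theorem \ref{thm:analytic}). Finally, we determine the order of $\Xi_1(L,\eps)$ for all $\eps\ne1-\pi/4$ (Theorem \ref{thm:single}). As a by-product we obtain a Parseval filter bank with as few filters, in order of magnitude, as a wavelet bank, but with exponential energy decay uniformly on $L^2(\R)$.

We do not close the gap between $\log^*L$ and $\log\log L$. As in \cite{Topology}, we work in one dimension and count nodes rather than parameters. Our first-layer filters are obtained by random choice, each is described by order $L$ numbers, and we make no claim on their deformation stability.

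\section{FEATURE EXTRACTORS WITH FINITELY MANY NODES}

We write $e(x):=e^{2\pi ix}$, $\widehat f(\omega):=\int f(x)e(-\omega x)\dd x$, $\T:=\R/\Z$, and $L^2_L:=\{f\in L^2(\R):\supp\widehat f\subseteq[-L,L]\}$. Throughout, $L\ge3$.

Fix an output-generating filter $\chi\in L^1(\R)\cap L^2(\R)$ such that $|\widehat\chi|$ is even, is at most $1$, equals $1$ on a spectral gap $[-\delta,\delta]$, and has compact support. We scale the frequency axis so that $\supp\widehat\chi\subseteq[-1,1]$, and we assume that
\[
\rho:=(1-|\widehat\chi|^2)^{1/2}
\]
is Lipschitz. Constants $c,C>0$ depend at most on $\chi$ and on their subscripts. We also fix a Schwartz function $w\ge0$ with $\|w\|_2=1$ and $\supp\widehat w\subseteq[-\delta,\delta]$.

A \emph{network} is a finite rooted tree in which each node $v$ other than the root carries a filter $g_v\in L^1(\R)\cap L^2(\R)$. The feature map at the root is the input $f$, and a child $v'$ of $v$ has the feature map $U[v']f:=|(U[v]f)*g_{v'}|$. Let $M_v(\omega)$ be the vector $(\widehat{g_{v'}}(\omega))_{v'}$, indexed by the children of $v$. We require, for all $\omega\in\R$,
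\begin{equation}\label{eq:LP}
|M_v(\omega)|^2\le\rho(\omega)^2\ \text{ at the root},\qquad
\tfrac12\big(|M_v(\omega)|^2+|M_v(-\omega)|^2\big)\le\rho(\omega)^2\ \text{ elsewhere}.
\end{equation}
This covers all finite subtrees of scattering networks built from Parseval frames with output filter $\chi$, even if the frame changes from node to node. The second condition is the Littlewood-Paley inequality for real signals. It lets a pair $g,\overline g$, which produces two identical feature maps from a real signal, be merged into one node with filter $\sqrt2\,g$. This is the counting convention of \cite[Section 5]{Topology}. A filter is \emph{analytic} if its Fourier transform is supported in $[0,\infty)$ or in $(-\infty,0]$. The filters we construct have compactly supported Lipschitz Fourier transforms, and therefore lie in $L^1(\R)\cap L^2(\R)$.

Let $|v|$ be the layer of $v$, with the root in layer $0$, and set
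\[
W_n(f):=\sum_{|v|=n}\|U[v]f\|_2^2,\qquad \En(f):=\sum_v\|(U[v]f)*\chi\|_2^2 .
\]
The network is \emph{$(L,\eps)$-conserving} if $\En(f)\ge(1-\eps)\|f\|_2^2$ for all $f\in L^2_L$. Its \emph{size} is the number of nodes other than the root. Thus $\Xi(L,\eps)$ is the least size of an $(L,\eps)$-conserving network, and $\Xi_N(L,\eps)$ is the least size at depth at most $N$.

We shall use several times that, by Plancherel's theorem and Fatou's lemma,
\begin{equation}\label{eq:fatou}
\sum_i\|u_i(\cdot+t)-u_i\|_2^2\le(2\pi t)^2V\ \text{ for all }t
\quad\Longrightarrow\quad \sum_i\|\omega\widehat{u_i}\|_2^2\le V .
\end{equation}
The following facts are standard \cite{Mallat}.

\begin{lemma}\label{lem:basic}
The map from the feature maps in one layer to those in the next is non-expansive in $\ell^2(L^2)$. The output energy of layer $n$ is at most $W_n(f)-W_{n+1}(f)$. Moreover, $\sum_{|v|=n}\|\omega\,\widehat{U[v]f}\|_2^2\le\|\omega\widehat f\|_2^2$.
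\end{lemma}
\begin{proof}
By \eqref{eq:LP}, $\|u*\chi\|_2^2+\sum_{v'}\|u*g_{v'}\|_2^2\le\|u\|_2^2$, where $v'$ runs over the children of $v$ and $u$ is real unless $v$ is the root. Applying this to feature maps and to their differences gives the first two claims. The third follows by comparing $f$ with its translates and using \eqref{eq:fatou}.
\end{proof}

\section{NETWORKS OF DOUBLY LOGARITHMIC SIZE}

\begin{theorem}\label{thm:loglog}
For all $L\ge3$ and $\eps\in(0,1)$ there is an $(L,\eps)$-conserving network with analytic filters, constant width at most $C\eps^{-3/2}$, and depth at most $C(\log\log L+\log(2/\eps))$. In particular,
\[
\Xi(L,\eps)\le C\eps^{-3/2}\big(\log\log L+\log(2/\eps)\big).
\]
\end{theorem}

An $L$-band-limited signal can have peaks of order $\sqrt L$ times its local root mean square. Our first layer reduces this ratio to a power of $\log L$, up to a small error, for all inputs at once. Each first-layer node is then followed by an unbranched chain, which extracts the energy in a number of steps logarithmic in the remaining ratio.

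We begin with the chain. For real $u\in L^2(\R)$ define
\[
Au:=\sqrt2\,|u_+|,\qquad \widehat{u_+}:=\rho\,\one_{(0,\infty)}\widehat u .
\]
The operator $A$ is non-expansive, commutes with translations, and satisfies
\begin{equation}\label{eq:balance}
\|Au\|_2^2=\|u\|_2^2-\|u*\chi\|_2^2 .
\end{equation}
We measure peaks with the translation-invariant norm
\[
\|u\|_X^2:=\int_\R\|w_yu\|_p^2\dd y,\qquad w_y:=w(\cdot-y),\quad p:=7/3 .
\]

\begin{lemma}\label{lem:chain}
There is $a>1$, depending only on $\chi$, such that $\|A^nu\|_2^2\le Ca^{-n}\|u\|_X^2$ for all $n\ge0$ and all non-negative $u\in L^2(\R)$.
\end{lemma}
\begin{proof}
Let $P_+$ be the projection onto positive frequencies. We first show that there is $\vartheta<1$ with
\begin{equation}\label{eq:riesz}
\|\sqrt2P_+h\|_p\le\vartheta\|h\|_p\qquad\text{for all }0\le h\in L^p(\R).
\end{equation}
We use the classical method for conjugate function inequalities, see \cite{Pichorides,Essen}. Put $b:=\sqrt3/2$. On $[0,\pi/2)$, the derivative of $(b+\cos p\theta)/\cos^p\theta$ has the sign of $b\sin\theta-\sin(4\theta/3)$. This is non-positive, because $\sin(4\theta/3)\ge\sin\theta$ if $4\theta/3\le\pi/2$, and $\sin(4\theta/3)\ge b$ otherwise. Hence
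\[
b|z|^p+\re z^p\le(1+b)(\re z)^p\qquad\text{whenever }\re z\ge0 .
\]
For $h\neq0$, the function $z=2P_+h$ has real part $h$ and extends to a function in the Hardy space $H^p$ of the upper half-plane with positive real part. So $z^p$ belongs to the Hardy space $H^1$ and has integral zero. Integration gives \eqref{eq:riesz} with $\vartheta^p=2^{-7/6}(1+2/\sqrt3)<0.97$.

Now let $u\ge0$ with $\|u\|_X<\infty$, and write $u=u_++\overline{u_+}+u_0$, where $\widehat{u_0}=(1-\rho)\widehat u$. Since $1-\rho\le1-\rho^2\le|\widehat\chi|$, we have $\|u_0\|_2\le\|u*\chi\|_2$. The spectrum of $w_yu_+$ lies in $[0,\infty)$, so
\[
w_yu_+=P_+(w_yu)-P_+(w_yu_0).
\]
The last term has spectrum in $[0,2]$, so its $L^p$-norm is at most $C\|w_yu_0\|_2$. Apply \eqref{eq:riesz} to $w_yu$ and take $L^2$-norms in $y$. This yields $\|Au\|_X\le\vartheta\|u\|_X+C\|u*\chi\|_2$. By convexity of the square and \eqref{eq:balance},
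\[
\|Au\|_X^2\le\vartheta\|u\|_X^2+C_1\big(\|u\|_2^2-\|Au\|_2^2\big).
\]
Thus $Y(u):=\|u\|_X^2+C_1\|u\|_2^2$ satisfies $Y(Au)\le Y(u)-(1-\vartheta)\|u\|_X^2$. H\"older's inequality gives $\|w_y^2u\|_2\le\|w\|_{14}\|w_yu\|_p$, and hence $\|u\|_2\le C\|u\|_X$. Therefore $Y(u)\le C\|u\|_X^2$ and $Y(Au)\le a^{-1}Y(u)$ for some $a>1$. Iteration completes the proof.
\end{proof}

We design the first layer on the circle. Let $\mathcal P_D\subset L^2(\T)$ be the span of $e(nx)$, $1\le n\le D$. A \emph{system of size $K$} consists of Fourier multipliers $T_1,\dots,T_K$ on $\mathcal P_D$ whose symbols satisfy $\sum_k|m_k(n)|^2=1$ for each $n$. It is \emph{$(\lambda,\eta)$-flattening} if
\begin{equation}\label{eq:flat}
\sum_{k=1}^K\Big\|\big(|T_k\varphi|-\lambda K^{-1/2}\|\varphi\|_2\big)_+\Big\|_2^2\le\eta^2\|\varphi\|_2^2\qquad\text{for all }\varphi\in\mathcal P_D .
\end{equation}
The next lemma is a uniform uncertainty principle of the kind used in compressed sensing \cite{RV,KMR}. Its proof follows the use of Maurey's empirical method in \cite{RV}.

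\begin{lemma}\label{lem:signs}
For $D,K\ge2$ there is a $(CK^2\log^2D,\sqrt{2/K})$-flattening system of size $K$.
\end{lemma}
\begin{proof}
Let $S_1,\dots,S_K$ be multipliers on $L^2(\T)$ whose symbols are independent random signs on $\{1,\dots,D\}$ and zero elsewhere. Put $T_k:=K^{-1/2}S_k$ and $\mathcal B:=\{b:\|b\|_2\le1,\ \|b\|_1\le\mu\}$, where $\mu>0$. We claim that, for $k\ne l$,
\begin{equation}\label{eq:uup}
\E\sup_{b,b'\in\mathcal B}|\langle S_kb,S_lb'\rangle|\le C\mu\log^2D .
\end{equation}

Regard $\widehat b$ as a vector in $\C^D$. For $b\in\mathcal B$ it is the mean of a random vector that is either zero or of the form $\mu(e(\alpha-nx))_{n\le D}$. Let $1/(2D)\le t\le1$. By Hoeffding's inequality, some average of $\lceil Ct^{-2}\log D\rceil$ such vectors is within $\mu t/4$ of $\widehat b$ in $\ell^\infty$. Rounding $\alpha$ and $x$ to a grid of mesh $cD^{-2}$ costs at most another $\mu t/4$. Hence $\{\widehat b:b\in\mathcal B\}$ contains a $\mu t$-net in $\ell^\infty$ of cardinality at most $\exp(Ct^{-2}\log^2D)$.

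The inner product in \eqref{eq:uup} is a Rademacher sum with coefficient vector $\widehat b\,\overline{\widehat{b'}}$. Moving $\widehat b$ and $\widehat{b'}$ to their nearest net points changes this vector by at most $2\mu t$ in $\ell^2$. We chain over $t=2^{-j}$, $0\le j\le\lceil\log_2D\rceil$, starting with the net $\{0\}$. Each scale contributes at most $C\mu t\,(t^{-2}\log^2D)^{1/2}=C\mu\log D$, and the final remainder is at most $\sqrt D\cdot2\mu/D$. This proves \eqref{eq:uup}.

Take $\lambda=1/\mu=CK^2\log^2D$, and fix signs for which the suprema in \eqref{eq:uup}, summed over $k\ne l$, total at most $1$. Let $\varphi\in\mathcal P_D$ have norm $1$. The set $E_k:=\{|S_k\varphi|>\lambda\}$ has measure at most $\lambda^{-2}$. So the $L^2$-normalization $b_k$ of $\one_{E_k}S_k\varphi$ lies in $\mathcal B$ (take $b_k=0$ if $E_k$ is null). The Gram matrix of the vectors $S_kb_k$ has norm at most $2$, whence
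\[
\sum_k\|\one_{E_k}S_k\varphi\|_2^2=\sum_k|\langle\varphi,S_kb_k\rangle|^2\le2 .
\]
Division by $K$ gives \eqref{eq:flat}.
\end{proof}

It remains to pass from the circle to the line.

\begin{proposition}\label{prop:assemble}
Let $D=\lceil L\rceil+1$, $\lambda\ge1$, and $0<\eta<10^{-1/2}$. A $(\lambda,\eta)$-flattening system of size $K$ yields an $(L,10\eta^2)$-conserving network with analytic filters, constant width at most $CK/\eta$, and depth at most $C\log(\lambda/\eta)$.
\end{proposition}
\begin{proof}
Let $Q:=\lceil2\pi/\eta\rceil$. Choose a Lipschitz function $\beta\ge0$ supported in $[-1/Q,1/Q]$ with $\sum_{i\in\Z}\beta(\omega-i/Q)^2=1$. The first layer consists of the filters
\begin{equation}\label{eq:comb}
\widehat{g_{q,k}}(\omega):=\rho(\omega)\one_{(0,\infty)}(\omega)\sum_{n=1}^Dm_k(n)\,\beta(\omega-n+1-q/Q),\qquad 0\le q<Q,\quad 1\le k\le K,
\end{equation}
and the conjugates $\overline{g_{q,k}}$. The summands in \eqref{eq:comb} have disjoint supports. So the squared moduli of these $2QK$ multipliers sum to at most $\rho^2$, with equality on $[-L,L]$. As $|f*\overline g|=|\overline f*g|$, it suffices to analyze the filters $g_{q,k}$.

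Fix $f$ and $q$, and define
\[
\widehat{f_n}(\nu):=\beta(\nu)\,(\rho\one_{(0,\infty)}\widehat f\,)(\nu+n-1+q/Q),\qquad
\varphi_y:=\sum_{n=1}^Df_n(y)e(n\,\cdot)\in\mathcal P_D,\qquad R(y):=\|\varphi_y\|_2 .
\]
Then $E_q:=\|R\|_2^2=\sum_k\|f*g_{q,k}\|_2^2$. For $s\in[0,1]$ put $u_k^s(x):=|(T_k\varphi_{x+s})(x)|$, so that $u_k^0=|f*g_{q,k}|$. The functions $f_n\,e(n\,\cdot)$ have disjoint spectra, and therefore
\begin{equation}\label{eq:shift}
\sum_k\|u_k^s-u_k^0\|_2^2\le\sum_n\|f_n(\cdot+s)-f_n\|_2^2\le(2\pi/Q)^2E_q\le\eta^2E_q .
\end{equation}
For each measurable $H\ge0$ on $\R\times\T$ we have
\begin{equation}\label{eq:fubini}
\int_0^1\!\!\int_\R H(x+s,x)\dd x\dd s=\int_\R\int_\T H(y,x)\dd x\dd y .
\end{equation}
Apply \eqref{eq:flat} to each $\varphi_y$ and use \eqref{eq:fubini}. We find $s$ such that the functions $\tilde u_k:=\min\{u_k^s,\lambda K^{-1/2}R(\cdot+s)\}$ satisfy $\sum_k\|u_k^s-\tilde u_k\|_2^2\le\eta^2E_q$.

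Each $w_yf_n$ has spectrum in $[-2,2]$, so $\|w_yR\|_\infty^2\le\sum_n\|w_yf_n\|_\infty^2\le4\|w_yR\|_2^2$. Consequently $\|R\|_X\le2\|R\|_2$ and $\sum_k\|\tilde u_k\|_X^2\le4\lambda^2E_q$. Lemma \ref{lem:chain} and non-expansiveness of $A$ now give
\[
\Big(\sum_k\|A^Nu_k^0\|_2^2\Big)^{1/2}\le(2\eta+C\lambda a^{-N/2})E_q^{1/2}\le3\eta E_q^{1/2}
\]
for a positive integer $N\le C\log(\lambda/\eta)$ that does not depend on $f$. Attach to each first-layer feature map $u$ the chain $Au,\dots,A^{N-1}u$. By \eqref{eq:balance}, the total output energy for $f\in L^2_L$ is
\[
\|f\|_2^2-\sum_u\|A^Nu\|_2^2\ge(1-9\eta^2)\|f\|_2^2 .
\]

Finally, we make the chain filter integrable. Replace $A$ by $A_Mu:=|u*h_M|$, where $\widehat{h_M}$ is $\sqrt2\rho\one_{(0,\infty)}$ times a compactly supported Lipschitz cutoff with values in $[0,1]$ that equals $1$ on $[0,M]$. Then \eqref{eq:LP} holds and $\|Au-A_Mu\|_2\le\|\omega\widehat u\|_2/M$. By Lemma \ref{lem:basic} and non-expansiveness of $A$, each layer changes by at most $NL\|f\|_2/M$. A sufficiently large $M$ completes the proof.
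\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loglog}]
Take $\eta=\sqrt{\eps/10}$ and $K=\lceil2/\eta^2\rceil$ in Lemma \ref{lem:signs} and Proposition \ref{prop:assemble}.
\end{proof}

The construction does not use the freedom to vary the filters within a layer. All nodes beyond the first layer carry the same filter $h_M$.

\section{DEPTH-CONSTRAINED NETWORKS OF LOGARITHMIC SIZE}

We next ask for a depth that does not grow with the bandwidth.

\begin{theorem}\label{thm:log}
For all $L\ge3$ and $\eps\in(0,1)$ there is an $(L,\eps)$-conserving network with analytic filters, depth at most $C\log(2/\eps)$, and constant width at most $C\eps^{-3/2}\log(L/\eps)$.
\end{theorem}

No pruning of a WH or wavelet network with a fixed generating function achieves this. Indeed, suppose that $\|g_v\|_1\le B$ for all $v$, where $B\ge1$, and that the depth is $N$. For $f=\sqrt L\,w(L\,\cdot)$, Young's inequality bounds the output energy of each node by $CB^{2N}/L$. At fixed depth, such a network therefore needs order $L$ nodes.

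Theorem \ref{thm:log} rests on the fact that order $\log D$ Gaussian multipliers make every input look Gaussian. For matrices with independent rows, uniform statements of this type are proved in \cite{BM}. The rows of a convolution matrix are strongly dependent, and we argue differently. We treat the worst input as a random variable and bound the information it carries about a single multiplier, an idea from adaptive data analysis \cite{RZ}. We do this one scale at a time and combine it with Talagrand's inequality \cite{Talagrand}: the squared quadratic Wasserstein distance from a probability measure $\nu$ to the standard complex Gaussian measure $\gamma$ on $\C^d$ is at most the relative entropy $\mathrm{KL}(\nu\|\gamma)$.

\begin{lemma}\label{lem:gauss}
Let $D\ge2$, $\eta\in(0,1)$, and $K=\lceil C\eta^{-2}\log(D/\eta)\rceil$.
\begin{itemize}
\item[i)] There is an $(8/\eta,\eta)$-flattening system of size $K$.
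\item[ii)] There is a system of size $K$ with $\sum_k\|T_k\varphi\|_1^2\ge(\pi/4-\eta)\|\varphi\|_2^2$ for all $\varphi\in\mathcal P_D$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $G=(G_1,\dots,G_K)$ consist of independent standard complex Gaussian vectors in $\C^D$. Let $\mathcal N$ be the finite set of $z\in\C^D$ with entries in $\eta^2D^{-1}(\Z+i\Z)$ and $1-\eta^2\le|z|\le1$. Every unit vector is within $\eta^2$ of $\mathcal N$. Let $z=z(G)\in\mathcal N$ be \emph{any} measurable function of $G$. Take $\kappa\in\{1,\dots,K\}$ and $x\in\T$ uniform, with $G,\kappa,x$ independent, and put
\[
\xi:=G_\kappa,\qquad Z:=\sum_nz_n\xi_ne(nx).
\]
We claim that there is a standard complex Gaussian variable $Z'$ with
\begin{equation}\label{eq:couple}
\E|Z-Z'|^2\le3\eta^2 .
\end{equation}

For $j\ge0$ let $B_j:=\{n:2^{-j-1}<|z_n|\le2^{-j}\}$. These sets are empty beyond a deterministic index. Let $Y_j$ be the vector obtained from $z$ by setting the entries outside $B_0\cup\dots\cup B_j$ to zero, and let $n_j$ be the size of its support. Listing positions and values, followed by a stop symbol, is a prefix code for $Y_j$. So its entropy satisfies $H(Y_j)\le C(1+\E n_j)\log(D/\eta)$. Moreover, $\sum_j4^{-j}n_j\le\frac{16}3|z|^2$. Since $\xi$ is independent of $\kappa$ and the $G_k$ are independent, the mutual information obeys
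\[
I(Y_j;\xi)\le I(Y_j;\xi\,|\,\kappa)=\frac1K\sum_kI(Y_j;G_k)\le\frac{H(Y_j)}K .
\]
By the choice of $K$,
\begin{equation}\label{eq:info}
\sum_j4^{-j}I(Y_j;\xi)\le\eta^2 .
\end{equation}

Let $\mathcal F_j$ be generated by $Y_j$ and the restriction of $\xi$ to $B_0\cup\dots\cup B_{j-1}$. These $\sigma$-algebras increase with $j$. The conditional law $\nu_j$ of $\xi|_{B_j}$ given $\mathcal F_j$ is absolutely continuous, because $Y_j$ takes finitely many values. The chain rule for relative entropy, applied for each value of $Y_j$, gives $\E\,\mathrm{KL}(\nu_j\|\gamma)\le I(Y_j;\xi)$. Let $\xi'|_{B_j}$ be the image of $\xi|_{B_j}$ under the optimal transport map from $\nu_j$ to $\gamma$. It is $\mathcal F_{j+1}$-measurable, it is standard Gaussian conditionally on $\mathcal F_j$, and by Talagrand's inequality
\begin{equation}\label{eq:T2}
\E\sum_{n\in B_j}|\xi_n-\xi_n'|^2\le I(Y_j;\xi).
\end{equation}
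With a further independent standard complex Gaussian $\zeta$, put
\[
Z':=\sum_j\sum_{n\in B_j}z_n\xi'_ne(nx)+(1-|z|^2)^{1/2}\zeta .
\]
For fixed $x$, this is a finite sum of increments $\Delta_j$, each centered complex Gaussian given the past, whose predictable variances $\sigma_j^2$ add up to $1$. For $t\in\C$, the partial products of $\exp(i\re(\bar t\Delta_j)+|t|^2\sigma_j^2/4)$ form a bounded martingale. Hence $\E\exp(i\re(\bar tZ'))=e^{-|t|^2/4}$, so $Z'$ is standard Gaussian. Parseval's identity in $x$, together with \eqref{eq:info} and \eqref{eq:T2}, gives $\E|Z-Z'|^2\le\eta^2+\E(1-|z|^2)$. This proves \eqref{eq:couple}.

Consider the following $1$-Lipschitz functionals of $(h_k)_k\in\ell^2(L^2(\T))$:
\[
F_1:=\Big(\sum_k\big\|(|h_k|-\eta^{-1}K^{-1/2})_+\big\|_2^2\Big)^{1/2},\qquad F_2:=K^{-1/2}\sum_k\|h_k\|_1 .
\]
Evaluate them at $h_k=K^{-1/2}\sum_nz_nG_k(n)e(n\,\cdot)$. Apply \eqref{eq:couple} once to a maximizer $z(G)$ of $F_1$ and once to a minimizer of $F_2$. Since $\E(|Z'|-1/\eta)_+^2\le\eta^2$ and $\E|Z'|=\sqrt\pi/2$, we obtain
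\[
\E\max_{\mathcal N}F_1\le3\eta,\qquad\E\min_{\mathcal N}F_2\ge\sqrt\pi/2-2\eta .
\]
Now set $m_k(n):=G_k(n)/\Gamma_n$, where $\Gamma_n^2:=\sum_k|G_k(n)|^2$. Replacing $K^{-1/2}G_k(n)$ by $m_k(n)$ moves $(h_k)_k$ by at most $\max_n|1-K^{-1/2}\Gamma_n|$. By Gaussian concentration, the mean of this maximum is at most $C(\log D/K)^{1/2}\le\eta$. Passing from $\mathcal N$ to all unit vectors then costs at most $\eta^2$. Thus, for $h_k=T_k\varphi$,
\[
\E\sup_{\|\varphi\|_2=1}F_1\le5\eta,\qquad\E\inf_{\|\varphi\|_2=1}F_2\ge\sqrt\pi/2-4\eta .
\]
As $\sum_k\|h_k\|_1^2\ge F_2^2$, both statements follow on replacing $\eta$ by $\eta/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Take $\eta=\sqrt{\eps/10}$ in Lemma \ref{lem:gauss} i) and Proposition \ref{prop:assemble}.
\end{proof}

\section{LOWER BOUNDS ON THE NUMBER OF NODES}

In view of Theorem \ref{thm:loglog}, one might hope for a size that does not depend on $L$ at all. We now rule this out. A small network can distinguish only a few types of frequencies, and additive combinatorics supplies an input whose peaks it cannot spread.

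Let $\Sz_k(\alpha)$ be the least positive integer $W$ such that every subset of $\{1,\dots,W\}$ with at least $\alpha W$ elements contains a non-trivial $k$-term arithmetic progression. Gowers \cite{Gowers} proved that, for $0<\alpha\le1/2$,
\begin{equation}\label{eq:gowers}
\Sz_k(\alpha)\le\big\lceil2^{2^{\alpha^{-b_k}}}\big\rceil,\qquad b_k:=2^{2^{k+9}} .
\end{equation}
Quasi-polynomial bounds for all $k$ are announced in the preprint \cite{QP}. We have not verified that work, and we treat
\begin{equation}\label{eq:QP}
\log\Sz_k(\alpha)\le C_k\big(\log(2/\alpha)\big)^{C_k}\qquad\text{for all }k\ge3,\ 0<\alpha\le1/2,
\end{equation}
as a hypothesis. It is used only in part ii) of the next theorem.

\begin{theorem}\label{thm:lower}
Let $\eps\in(0,1)$.
\begin{itemize}
\item[i)] We have $\Xi(L,\eps)\ge c\log^*L-C_\eps$.
\item[ii)] If \eqref{eq:QP} holds, then for each $N$ there is $b=b(N,\eps)>0$ with $\Xi_N(L,\eps)\ge b(\log L)^b$.
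\end{itemize}
\end{theorem}

We first reduce to periodic inputs. Given $t\in\Z^d$, let a filter $g$ act on $L^2(\T^d)$ by
\[
(F*_tg)(\theta):=\int_\R F(\theta-tx)g(x)\dd x,
\]
that is, by the multiplier $n\mapsto\widehat g(n\cdot t)$. A network then acts on $L^2(\T^d)$, and we denote its output energy by $\En_t$. The output filter retains exactly the energy at the frequencies with $n\cdot t=0$. Lemma \ref{lem:basic} carries over, with any coordinate $n_j$ in place of $\omega$, even if $t$ varies between layers.

\begin{lemma}\label{lem:periodic}
Let the network be $(L,\eps)$-conserving, and let $F$ be a trigonometric polynomial with $|n\cdot t|\le L-1$ on its spectrum. Then $\En_t(F)\ge(1-\eps)\|F\|_2^2$.
\end{lemma}
\begin{proof}
Let $w^{(j)}(x):=j^{-1/2}w(x/j)$ and $(J_jH)(\theta,x):=w^{(j)}(x)H(\theta+tx)$. The map $J_j$ is an isometry from $L^2(\T^d)$ into $L^2(\T^d\times\R)$ that commutes with the modulus. For convolution in $x$, as $j\to\infty$,
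\[
\|(J_jH)*g-J_j(H*_tg)\|_2\le\|H\|_2\int|g(y)|\,\|w^{(j)}(\cdot-y)-w^{(j)}\|_2\dd y\to0 .
\]
Induction along the finite tree gives $\int\En((J_jF)(\theta,\cdot))\dd\theta\to\En_t(F)$. Each $(J_jF)(\theta,\cdot)$ lies in $L^2_L$, so the integral is at least $(1-\eps)\|F\|_2^2$.
\end{proof}

Next, a network of size $S$ and an accuracy $\eta\in(0,1)$ define a coloring of $\Z$. Each $M_v$ takes values in a ball of radius $\sqrt2$. Partition these balls into cells of diameter at most $\eta$, and color $\omega$ by the list of cells containing $M_v(\omega)$ and $M_v(-\omega)$, for all $v$. The complex dimensions of the balls add up to $S$. So this can be done with
\begin{equation}\label{eq:colors}
r\le(C/\eta)^{4S}
\end{equation}
colors, and integers $\omega,\omega'$ of equal color satisfy $|M_v(\pm\omega)-M_v(\pm\omega')|\le\eta$ for all $v$.

Call $t\in\Z^d$ \emph{$B$-good} if, for every non-zero $n\in\{-B,\dots,B\}^d$ with first non-zero entry $n_i$, we have $0<|n\cdot t|\le L-1$ and $n\cdot t$ has the color of $n_it_i$. This is a variant of Deuber's $(m,p,c)$-sets \cite{Deuber}. We construct it by the averaging argument of Varnavides \cite{Varnavides}.

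\begin{lemma}\label{lem:ramsey}
For positive integers $d,B,r$, put $h:=((2B+1)^d)!$, $k:=2Bh+1$, and
\[
\alpha_1:=\frac1{8Bd},\qquad\beta_j:=\alpha_jr^{-2Bd},\qquad\alpha_{j+1}:=\frac{\beta_j}{4\Sz_k(\beta_j/2)^2}.
\]
If $L>2/\alpha_d$, then every $r$-coloring of $\Z$ admits a $B$-good $t\in\Z^d$.
\end{lemma}
\begin{proof}
Choose a prime $P\in[L/2,L]$, represent $\Z_P$ by the integers in $(-P/2,P/2)$, and let $I:=\{x\in\Z:|x|\le P/(8Bd)\}$. We show by induction on $j\le d$ that the good vectors in $I^j$ have density at least $\alpha_j$ in $\Z_P^j$. For $j=1$, all non-zero elements of $I$ are good, and there are at least $\alpha_1P$ of them.

Let $j<d$. There is a set $\mathcal A\subseteq I^j$ of good vectors, of density at least $\beta_j$, on which the color of $lt_i$ is constant for each $i\le j$ and $0<|l|\le B$. Then the color of $n\cdot t$ is constant on $\mathcal A$ for each non-zero $n\in\{-B,\dots,B\}^j$. Put $u:=(1,2B+1,\dots,(2B+1)^{j-1})$. For all such $n$, the integer $n\cdot u$ is non-zero and divides $h$.

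Let $W:=\Sz_k(\beta_j/2)$, and note that $P>W\ge k>h$. Choose $t\in\Z_P^j$ and $z\in\Z_P\setminus\{0\}$ uniformly. With probability at least $\beta_j/2$, at least $\beta_jW/2$ of the points $t+izu$, $1\le i\le W$, lie in $\mathcal A$. Their indices then contain one of the at most $W^2$ progressions of length $k$ in $\{1,\dots,W\}$. Reparametrizing by any one of these progressions preserves the law of $(t,z)$. Hence, with probability at least $\beta_j/(2W^2)$,
\begin{equation}\label{eq:ap}
t+izu\in\mathcal A\qquad\text{for all }|i|\le Bh .
\end{equation}

For such a pair, let $t_{j+1}\neq0$ represent $hz$. The residues $t_1$ and $t_1\pm t_{j+1}$ lie in $I$. This first gives $|t_{j+1}|\le P/4$, so that no wrap-around occurs, and then $t_{j+1}\in I$. For non-zero $n\in\{-B,\dots,B\}^j$ and $|l|\le B$,
\[
n\cdot t+lt_{j+1}\equiv n\cdot(t+izu)\pmod P,\qquad i:=lh/(n\cdot u).
\]
With $t+izu$ represented in $I^j$, both sides have absolute value at most $P/8\le L-1$, so they are equal. By \eqref{eq:ap}, the left side is therefore non-zero and has the color of $n\cdot t$. The case $n=0$, $l\ne0$ is immediate. Thus $(t,t_{j+1})$ is good. Distinct pairs give distinct vectors, so these have density at least $(1-1/P)\beta_j/(2W^2)\ge\alpha_{j+1}$.
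\end{proof}

The input below is a product of peaked periodic functions, of which each layer can destroy only one. Peaked periodic signals under a slowly varying envelope also appear in \cite[Section 4]{Getter}, where the filters are built to fit the signal. Here the signal has to fit arbitrary filters.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider an $(L,\eps)$-conserving network of size $S$ and depth at most $N$. Note that $S\ge1$. Put $d:=N+1$ and $\eta^2:=(1-\eps)/(26d^3)$, and use the coloring of accuracy $\eta$. A normalized Fej\'er kernel gives a trigonometric polynomial $\psi\ge0$ of degree $B_0\le C\eta^{-2}$ with $\|\psi\|_2=1$ and $\int\psi\le\eta$. Let $B:=\lceil\sqrt d\,B_0/\eta\rceil$. We show that no $B$-good $t\in\Z^d$ exists.

Suppose that $t$ is good, and take the input $F(\theta):=\prod_{j=1}^d\psi(\theta_j)$. We compare the feature maps $U[v]F$ with the maps $V_v$ obtained by using $(t_1,\dots,t_{\ell+1},0,\dots,0)$ instead of $t$ in the step from layer $\ell$ to layer $\ell+1$. Since $\psi\ge0$, induction gives, for suitable functions $G_v$,
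\[
V_v(\theta)=G_v(\theta_1,\dots,\theta_\ell)\prod_{j>\ell}\psi(\theta_j),\qquad|v|=\ell .
\]
Let $\Gamma_\ell:=\{n\in\{-B,\dots,B\}^d:n_{\ell+1}\ne0\}$. The family $(V_v)_{|v|=\ell}$ has energy at most $\eta^2$ at the frequencies with $n_{\ell+1}=0$. By Lemma \ref{lem:basic}, it has energy at most $dB_0^2/B^2\le\eta^2$ outside $\{-B,\dots,B\}^d$. So its energy outside $\Gamma_\ell$ is at most $2\eta^2$.

For $n\in\Gamma_\ell$, the integers $n\cdot t$ and $\sum_{j\le\ell+1}n_jt_j$ have the same color. The two multiplier vectors used at $v$ thus differ by at most $\eta$ on $\Gamma_\ell$, and by at most $2\sqrt2$ elsewhere. By non-expansiveness, the $\ell^2(L^2)$-distance between $(U[v]F)_{|v|=\ell}$ and $(V_v)_{|v|=\ell}$ grows by at most $5\eta$ per layer. Also, $\widehat\chi(n\cdot t)=0$ on $\Gamma_\ell$. Therefore
\[
\En_t(F)\le\sum_{\ell=0}^N(5\ell+2)^2\eta^2\le25d^3\eta^2<1-\eps,
\]
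which contradicts Lemma \ref{lem:periodic}. Lemma \ref{lem:ramsey} now forces $L\le2/\alpha_d$.

For i), take $N=S$. By \eqref{eq:colors}, $y:=\max\{k,r^{2Bd},8Bd\}$ satisfies $\log^*y\le\log^*S+C_\eps$. By \eqref{eq:gowers}, $1/\alpha_{j+1}$ is bounded by an absolute number of iterated exponentials of $\max\{y,1/\alpha_j\}$. Hence $\log^*L\le CS+C_\eps$.

For ii), the quantities $d,\eta,B,k$ depend only on $N$ and $\eps$, and $\log r\le C_{N,\eps}S$. Applying \eqref{eq:QP} $N$ times bounds $\log(1/\alpha_d)$, and hence $\log L$, by a polynomial in $S$.
\end{proof}

For analytic filters and small $\eps$, a stronger bound at fixed depth holds without hypothesis \eqref{eq:QP}. Together with Theorem \ref{thm:loglog}, it separates every fixed depth exponentially from depth $\mathcal O(\log\log L)$.

\begin{theorem}\label{thm:analytic}
For each $N\ge1$ there are $\eps_N,c_N>0$ such that every $(L,\eps_N)$-conserving network with analytic filters and depth at most $N$ has size at least $c_N\log L$.
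\end{theorem}
\begin{proof}
Let $\tau>0$ be small, put $\eps_N:=\tau^2$, and use the coloring of accuracy $\tau$. The symbols $\mathcal O$ and $o$ refer to $\tau\to0$ and depend only on $N$. By \eqref{eq:colors}, it suffices to derive a contradiction from $\lfloor L\rfloor-1\ge(2r)^{N+1}$.

Put $\omega_{-1}:=0$ and start with the set $\{1,\dots,\lfloor L\rfloor-1\}$. For $\ell=0,\dots,N$, pass to a largest subset on which $\omega-\omega_{\ell-1}$ has constant color, and remove its least element $\omega_\ell$. We obtain $0<\omega_0<\dots<\omega_N\le L-1$ such that, for each $\ell$, the differences $\omega_j-\omega_{\ell-1}$, $j\ge\ell$, have the same color. Work on $\T$ with $t=1$, and set
\[
a_j:=\tau^{1-2^{-j}},\qquad F_\ell(\theta):=\sum_{j=\ell}^Na_je(\omega_j\theta),\qquad H_\ell(\theta):=e(-\omega_{\ell-1}\theta)F_\ell(\theta).
\]
Then $a_{j+1}=o(a_j)$, $\tau=o(a_N)$, and $a_\ell^2/a_{\ell-1}=\tau$. From $0\le|b+z|-b-\re z\le|z|^2/(2b)$, valid for $b>0$, we get
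\begin{equation}\label{eq:expand}
|F_{\ell-1}|=a_{\ell-1}+\tfrac12(H_\ell+\overline{H_\ell})+\mathcal O(\tau),\qquad1\le\ell\le N .
\end{equation}

We claim that, for $1\le\ell\le N$, the feature maps of $F_0$ in layer $\ell$ equal $b_v|F_{\ell-1}|$ up to an error $\mathcal O(\tau)$ in $\ell^2(L^2)$, where $b_v\ge0$ and $s_\ell:=\sum_{|v|=\ell}b_v^2\le1$. For $\ell=1$ take $b_v:=|\widehat{g_v}(\omega_0)|$. For the induction step use \eqref{eq:expand}. The filters annihilate constants. The frequencies of $H_\ell$ have the color of $\nu:=\omega_\ell-\omega_{\ell-1}$, so the filter at a child $v'$ of $v$ produces
\[
\tfrac12b_v\big(\widehat{g_{v'}}(\nu)H_\ell+\widehat{g_{v'}}(-\nu)\overline{H_\ell}\big),
\]
up to a total error $\mathcal O(\tau)$. By analyticity, one of the two coefficients vanishes. The claim follows with $b_{v'}:=\frac12b_v(|\widehat{g_{v'}}(\nu)|+|\widehat{g_{v'}}(-\nu)|)$, and \eqref{eq:LP} gives $s_{\ell+1}\le s_\ell/2$.

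Put $s_{N+1}:=0$. Let $\Lambda_\ell\ge0$ be $W_\ell-W_{\ell+1}$ minus the output energy of layer $\ell$. The outputs retain only the means, so the claim and \eqref{eq:expand} give
\[
\Lambda_0=1-s_1+o(1),\qquad\Lambda_\ell=\big(s_\ell/2-s_{\ell+1}+o(1)\big)a_\ell^2,\quad1\le\ell\le N .
\]
By Lemma \ref{lem:periodic}, $\sum_\ell\Lambda_\ell\le\tau^2\|F_0\|_2^2=o(a_N^2)$. Hence $0=s_{N+1}\ge2^{-N}-o(1)$, which is false for small $\tau$.
\end{proof}

\section{THE SHARP TRANSITION FOR SINGLE-LAYER NETWORKS}

At depth one, our upper and lower bounds match.

\begin{theorem}\label{thm:single}
For fixed $\eps$ and $L\to\infty$,
\[
\Xi_1(L,\eps)=\begin{cases}\Theta(\log L),&1-\pi/4<\eps<1,\\ \Theta(L),&0<\eps<1-\pi/4 .\end{cases}
\]
\end{theorem}
\begin{proof}
\emph{Logarithmic upper bound.} Use the filters \eqref{eq:comb} and their conjugates, with the system of Lemma \ref{lem:gauss} ii), and keep the notation of the proof of Proposition \ref{prop:assemble}. Put $H_k(y,x):=|(T_k\varphi_y)(x)|$ and $h_k(y):=\|T_k\varphi_y\|_1$. By \eqref{eq:fubini} and Plancherel's theorem on $\R\times\T$,
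\[
\int_0^1\|u_k^s*\chi\|_2^2\dd s=\sum_{n\in\Z}\int|\widehat\chi(\nu+n)|^2|\widehat{H_k}(\nu,n)|^2\dd\nu\ge\int_{-\delta}^\delta|\widehat{h_k}(\nu)|^2\dd\nu .
\]
We have $\sum_k\|h_k\|_2^2\ge(\pi/4-\eta)E_q$. Also,
\[
\sum_k\|h_k(\cdot+t)-h_k\|_2^2\le\sum_n\|f_n(\cdot+t)-f_n\|_2^2\le(2\pi t/Q)^2E_q .
\]
By \eqref{eq:fatou}, the $h_k$ have total energy at most $(\delta Q)^{-2}E_q$ outside $[-\delta,\delta]$. Use \eqref{eq:shift} and sum over $q$ and the conjugate filters. For all $f\in L^2(\R)$ this gives
\begin{equation}\label{eq:quarter}
\sum_g\big\||f*g|*\chi\big\|_2^2\ge(\pi/4-C\eta)\sum_g\|f*g\|_2^2,
\end{equation}
where $g$ runs over at most $C_\eta\log L$ filters. In particular, $\En(f)\ge(\pi/4-C\eta)\|f\|_2^2$ on $L^2_L$.

\emph{Logarithmic lower bound.} The argument is akin to Bourgain's observation on large subsets of the Walsh system, see \cite{GMPT}. Fix $\eta$ with $6\eta^2<1-\eps$, and use the coloring of accuracy $\eta$. Let
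\[
F(\theta_0,\dots,\theta_d):=e(\theta_0)\prod_{j=1}^d\frac{1+e(\theta_j)}{\sqrt2}.
\]
The function $|F|$ does not depend on $\theta_0$, has norm $1$, and has squared mean $(8/\pi^2)^d$. Choose $d$ so that this is at most $\eta^2$. Then choose $B$ so that $|F|$ has energy at most $\eta^2$ outside $\{-B,\dots,B\}^d$.

Let $P:=\lfloor L\rfloor-1$, and let $\mathcal A_0$ be a largest color class in $\{1,\dots,P\}$. We choose $t_1,\dots,t_d\in\{1,\dots,P\}$ successively and set $\mathcal A_j:=\mathcal A_{j-1}\cap(\mathcal A_{j-1}-t_j)$. At each step we avoid the at most $J:=(2B+1)^d$ values that create a non-trivial relation $\sum_in_it_i=0$ with $|n_i|\le B$. Since $\sum_{z\ge1}|\mathcal A\cap(\mathcal A-z)|=\binom{|\mathcal A|}2$, we can achieve $|\mathcal A_j|\ge|\mathcal A_{j-1}|^2/(4P)$ whenever $|\mathcal A_{j-1}|\ge4J+2$. So, if $P\ge(4J+2)(4r)^{2^d}$, there is $t_0\in\mathcal A_d$.

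For $t=(t_0,\dots,t_d)$, all numbers $n\cdot t$ with $n$ in the spectrum of $F$ lie in $\mathcal A_0$. The root therefore has zero output, and the first layer is within $\eta$ of $(|\widehat{g_v}(t_0)|\,|F|)_v$. Hence $\En_t(F)\le(\sqrt2\eta+\eta)^2<1-\eps$. By Lemma \ref{lem:periodic}, a conserving network must have $P<(4J+2)(4r)^{2^d}$, and \eqref{eq:colors} gives $S\ge c_\eps\log L$.

\emph{Linear upper bound.} Take $\widehat{g_i}:=\rho\,\beta(\cdot-i/Q)$, $|i|\le\lceil LQ\rceil$, with $\beta$ as in the proof of Proposition \ref{prop:assemble}. Each feature map is the modulus of a function with spectrum in $[-1/Q,1/Q]$. By \eqref{eq:fatou}, at most a fraction $(\delta Q)^{-2}$ of its energy lies outside $[-\delta,\delta]$. So $Q=\lceil\delta^{-1}\eps^{-1/2}\rceil$ suffices.

\emph{Linear lower bound.} Apply Lemma \ref{lem:periodic}, with $t=1$, to $F:=P^{-1/2}\sum_{n=1}^PG_ne(n\,\cdot)$, where the $G_n$ are independent standard complex Gaussians. The root has zero output, and node $v$ has output energy $\|F*_1g_v\|_1^2$. The variable $\|F*_1g_v\|_1$ has mean $\sqrt\pi\sigma_v/2$, where $\sigma_v^2:=P^{-1}\sum_{n=1}^P|\widehat{g_v}(n)|^2$ and $\sum_v\sigma_v^2\le1$. It is $P^{-1/2}$-Lipschitz in $(G_n)_n$, so its variance is at most $1/P$ by the Gaussian Poincar\'e inequality. Taking expectations gives $1-\eps\le\pi/4+S/P$, that is,
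\[
S\ge(1-\pi/4-\eps)(\lfloor L\rfloor-1).\qedhere
\]
\end{proof}

We finish with a consequence for the infinite architecture of \cite{Topology}, in which one filter bank is used at every node. Uniform covering frames give exponential decay on all of $L^2(\R)$ \cite{CzajaLi}, but need order $L$ filters to cover $[-L,L]$. Wavelets need only order $\log L$ filters, but their decay can be arbitrarily slow \cite{FG}. One bank can have both advantages.

\begin{corollary}
Let $1<a<4/(4-\pi)$. There is a Parseval filter bank, consisting of $\chi$ and analytic filters, in which at most $C_a\log L$ filters have spectrum meeting $[-L,L]$, for every $L\ge3$, and for which
\[
W_{n+1}(f)\le a^{-n}\|f\|_2^2\qquad\text{for all }f\in L^2(\R),\ n\ge0 .
\]
This inequality cannot hold with $o(\log L)$ such filters for any $a>1$, nor with $o(L)$ such filters for any $a>4/(4-\pi)$.
\end{corollary}
\begin{proof}
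Put $L_j:=2^{2^j}$. Choose Lipschitz functions $\sigma_j\ge0$ with $\sum_{j\ge1}\sigma_j^2=1$, $\supp\sigma_1\subseteq[-L_1,L_1]$, and $\supp\sigma_j\subseteq\{L_{j-2}\le|\omega|\le L_j\}$ for $j\ge2$. Take the multipliers $\sigma_j\widehat g$, where $g$ runs over the filters in \eqref{eq:quarter} for bandwidth $L_j$. Together with $\chi$ they form a Parseval bank. The $j$-th group has at most $C_\eta2^j$ members, which gives the count. Summing \eqref{eq:quarter} over the groups shows that it holds for the whole bank. Hence $W_{n+1}\le(1-\pi/4+C\eta)W_n$ for $n\ge1$, and a small $\eta$ gives the decay.

Conversely, suppose that $W_2(f)\le a^{-1}\|f\|_2^2$ for all $f$. Then the filters meeting $[-L,L]$ form an $(L,1/a)$-conserving single-layer network, and Theorem \ref{thm:single} applies. Its logarithmic lower bound was proved for every $\eps<1$.
\end{proof}

\begin{thebibliography}{99}\small
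\bibitem{Mallat} S. Mallat, ``Group invariant scattering,'' \emph{Comm. Pure Appl. Math.} 65 (2012).
\bibitem{WB} T. Wiatowski and H. B\"olcskei, ``A mathematical theory of deep convolutional neural networks for feature extraction,'' \emph{IEEE Trans. Inf. Theory} 64 (2018).
\bibitem{CzajaLi} W. Czaja and W. Li, ``Analysis of time-frequency scattering transforms,'' \emph{Appl. Comput. Harmon. Anal.} 47 (2019).
\bibitem{Waldspurger} I. Waldspurger, ``Exponential decay of scattering coefficients,'' \emph{Proc. SampTA} (2017).
\bibitem{Energy} T. Wiatowski, P. Grohs, and H. B\"olcskei, ``Energy propagation in deep convolutional neural networks,'' \emph{IEEE Trans. Inf. Theory} 64 (2018).
\bibitem{FG} H. F\"uhr and M. Getter, ``Energy propagation in scattering convolution networks can be arbitrarily slow,'' arXiv:2406.05121 (2024).
\bibitem{Getter} M. Getter, ``Universal admissibility for scattering transforms,'' arXiv:2608.18064 (2026).
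\bibitem{HB} K. H\"aberle and H. B\"olcskei, ``Separation capacity of scattering networks,'' arXiv:2606.30822 (2026).
\bibitem{Topology} T. Wiatowski, P. Grohs, and H. B\"olcskei, ``Topology reduction in deep convolutional feature extraction networks,'' arXiv:1707.02711 (2017).
\bibitem{Pichorides} S. K. Pichorides, ``On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov,'' \emph{Studia Math.} 44 (1972).
\bibitem{Essen} M. Ess\'en, ``A superharmonic proof of the M. Riesz conjugate function theorem,'' \emph{Ark. Mat.} 22 (1984).
\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.} 61 (2008).
\bibitem{KMR} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.} 67 (2014).
\bibitem{BM} D. Bartl and S. Mendelson, ``Structure preservation via the Wasserstein distance,'' arXiv:2209.07058 (2022).
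\bibitem{RZ} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' \emph{Proc. AISTATS} (2016).
\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.} 6 (1996).
\bibitem{Gowers} W. T. Gowers, ``A new proof of Szemer\'edi's theorem,'' \emph{Geom. Funct. Anal.} 11 (2001).
\bibitem{QP} OpenAI, ``Quasipolynomial bounds for arithmetic progressions,'' preprint, github.com/openai/math (2026).
\bibitem{Deuber} W. Deuber, ``Partitionen und lineare Gleichungssysteme,'' \emph{Math. Z.} 133 (1973).
\bibitem{Varnavides} P. Varnavides, ``On certain sets of positive density,'' \emph{J. London Math. Soc.} 34 (1959).
\bibitem{GMPT} O. Gu\'edon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, ``Majorizing measures and proportional subsets of bounded orthonormal systems,'' \emph{Rev. Mat. Iberoam.} 24 (2008).
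\end{thebibliography}

\end{document}
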